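# Correct Sampling with Incorrect Gradients and √d Likelihood Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samplers with a deferred Metropolis-Hastings test move with cheap gradients and rely on a few exact likelihood evaluations for correctness. We ask how few are enough if the output must be correct in finite time, however wrong the gradients are. For smooth, strongly log-concave targets in $d$ dimensions, we give a sampler that is accurate for every gradient oracle and makes $\tilde O(\sqrt d)$ exact evaluations when the oracle is unbiased. The count does not depend on the condition number. For ill-conditioned targets it is optimal up to logarithms, while samplers without cheap gradients need $\Omega(d)$ evaluations. The proof rests on a new geometric fact: every convex body has a random supporting hyperplane that cuts off part of any given set of twice its volume with probability $\tilde\Omega(1/\sqrt d)$.

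## 1. Introduction

In Bayesian inference on large data sets, an exact evaluation of the likelihood is expensive, and an approximate gradient is cheap. Duane et al. (1987) noted that Hamiltonian Monte Carlo keeps its stationary distribution under incorrect forces, provided the Metropolis-Hastings (MH) test uses the true potential. Zhang et al. (2020) and Garriga-Alonso and Fortuin (2021) defer this test over many stochastic gradient steps. The latter also propose monitoring the acceptance probability to judge whether a sampler is correct.

Stationarity, however, says nothing about a finite run. Wrong gradients can keep a chain out of a large part of the posterior while almost every test passes. This leaves open the question behind deferred testing: how many exact evaluations does a correct sample take, if the gradients cannot be trusted?

The two extremes have been studied. Gradients known to be unbiased and light-tailed give high accuracy with no exact evaluation (Chen et al., 2026), and Gu et al. (2026) characterize which promises on the gradient error permit sampling. With no cheap gradients, ill-conditioned targets need $\Omega(d)$ exact queries, even if each returns a gradient too (Chewi et al., 2023). We require correctness for every oracle and efficiency for good ones, as in algorithms with predictions (Lykouris and Vassilvitskii, 2018).

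We make three contributions.

- We show that acceptance probabilities can miss almost half of the posterior, and that any correct method needs $\Omega(\sqrt d)$ exact evaluations (Sec. 3).
- We prove that $\tilde O(\sqrt d)$ random supporting hyperplanes certify an upper bound on the volume of any convex body, or on a log-concave integral (Sec. 4). This is the main technical result.
- We derive a sampler with error $\varepsilon$ for every oracle, which makes $O(\sqrt d\log^7(d/\varepsilon))$ exact evaluations when the oracle is unbiased (Sec. 5).

Cheap gradients therefore save a polynomial factor in exact evaluations with no loss of correctness. To obtain the saving, we evaluate the likelihood at points that the chain would rarely visit.

## 2. Background: sampling with untrusted gradients

Let $d\ge2$. Let $\mathcal U$ be the set of 1-strongly convex functions on $\mathbb R^d$ with $\kappa$-Lipschitz gradient and a minimizer of norm at most $R$. The target is $\pi_U=e^{-U}/Z_U$ for some $U\in\mathcal U$. We work with real numbers.

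An *exact evaluation* returns $U(x)$. A *gradient oracle* is an arbitrary Markov kernel, and each call at $x$ returns a fresh random vector. It is *unbiased for* $V$ if this vector always has mean $\nabla V(x)$ and total variance at most $\zeta^2$. The algorithm knows $d,\kappa,R,\zeta$, but not whether the oracle is unbiased.

We call an algorithm *$\varepsilon$-safe* if its output is within $\varepsilon$ of $\pi_U$ in total variation, for every $U\in\mathcal U$ and every oracle. Its *cost* is the largest expected number of exact evaluations when the oracle is unbiased for $U$.

Suppose the oracle suggests a potential $V$. If we draw $X\sim\pi_V$ and accept it with probability $\min(1,e^{V(X)-U(X)})$, the accepted draws have density

$$\frac{Z_U}{Z_V}\min(1,e^{U-V}) \tag{1}$$

relative to $\pi_U$. No region is overrepresented unless $Z_U>Z_V$. The task is thus to bound $Z_U$ from above. This is the hard direction for Monte Carlo: the upper bound of Grosse et al. (2015), for example, starts from an exact posterior sample.

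We will treat it geometrically. Write $h_M(y)=\sup_{x\in M}\langle x,y\rangle$, and let $V^*$ be the convex conjugate of $V$. Under the measure $e^{-t}\,dx\,dt$, the epigraph $\operatorname{epi}V=\{(x,t):t\ge V(x)\}$ has mass $Z_V$. For $y=(y_x,-y_t)$ with $y_t>0$,

$$h_{\operatorname{epi}V}(y)=y_t\,V^*(u),\qquad u=y_x/y_t. \tag{2}$$

We call $u$ the *slope* of $y$.

## 3. Acceptance probabilities do not see missing mass

Consider gradients that describe a Gaussian confined by $d$ steep walls, one of which does not exist. We arrange that a single evaluation can inspect only about $\sqrt d$ walls.

**Theorem 1.** *Let $\kappa\ge d\ge2500$. Every $1/10$-safe algorithm has cost at least $\sqrt d/200$. This holds even if exact evaluations also return $\nabla U$, and safety is only required for oracles that return the exact gradient of some $V\in\mathcal U$.*

**Proof.** Let $k=\lceil40\sqrt d\rceil<d$ and $O=(-\infty,0]^d$. Let $O_j\supset O$ be the convex cone defined by

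$$x_i\le0\ \ (i\ne j),\qquad x_j+\sum_{i\in I}x_i\le0\ \ \text{whenever } j\notin I,\ |I|=k .$$

Define the following members of $\mathcal U$:

$$V(x)=\tfrac12|x|^2+\tfrac{\kappa-1}2\operatorname{dist}(x,O)^2,\qquad U_j(x)=\tfrac12|x|^2+\tfrac{\kappa-1}2\operatorname{dist}(x,O_j)^2 .$$

Fix $x$, let $I$ index its $k$ largest coordinates, and take $j\notin I$. The positive part $x_+$ is a nonnegative combination of $e_j+\sum_{i\in I}e_i$ and the vectors $e_i$ with $i\ne j$. Hence $\langle x_+,\cdot\rangle\le0$ on $O_j$, which gives $\operatorname{dist}(x,O_j)\ge|x_+|=\operatorname{dist}(x,O)$. The nonnegative function $V-U_j$ therefore vanishes at $x$, and so does its gradient. Each query thus distinguishes $V$ from at most $k$ of the $U_j$.

Under $\pi_V$ the coordinates are independent, with $\Pr(x_i>0)\le\kappa^{-1/2}\le0.02$ and $\Pr(x_i>-4/k)\le1.1/\sqrt d$. Let $E_j$ be the event that at most $k/2$ indices $i\ne j$ have $x_i>-4/k$. Markov's inequality gives $\pi_V(E_j)\ge0.945$.

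Let $W_j(x)=\frac12|x|^2+\frac{\kappa-1}2\sum_{i\ne j}(x_i)_+^2$, so that $U_j\ge W_j$. Equality holds on $E_j\cap\{x_j\le2\}$, because setting the other positive coordinates to zero then gives a point of $O_j$. Therefore

$$\pi_{U_j}(x_j>0)\ge\pi_{W_j}\big(E_j\cap\{0<x_j\le2\}\big)\ge0.945\cdot0.477\ge0.45 .$$

Now let the oracle return $\nabla V$. A safe algorithm outputs $x_j>0$ with probability at most $0.12$ if $U=V$, and at least $0.35$ if $U=U_j$. The two runs agree until a query distinguishes them. So for each $j$, the run with $U=V$ makes such a query with probability at least $0.23$. Its expected number of queries is at least $0.23d/k\ge\sqrt d/200$. ∎

A deferred MH test does much worse on this example. Its acceptance ratios for $V$ and $U_j$ coincide unless an endpoint of the trajectory has $x_j>0$. If both endpoints have law $\pi_V$, this has probability at most $2/\sqrt\kappa$, which tends to zero as the walls steepen.

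## 4. Random supporting planes find the missing mass

Suppose one facet of a cube in $\mathbb R^n$ has been moved outwards. Testing a random facet finds it with probability $1/(2n)$. A plane whose normal is the sum of $\sqrt n$ facet normals tests all of them at once, as in group testing (Dorfman, 1943). We show that every convex set admits such pooling.

**Theorem 2.** *Let $n\ge2$ and $0<\varepsilon\le1/2$. Let $m(dx)=e^{-\langle w,x\rangle}dx$, and let $K\subset\mathbb R^n$ be closed and convex with $0<m(K)<\infty$. There is a random vector $y$, with law depending only on $K,w,\varepsilon$, such that for every $\eta\in[\varepsilon,1]$ and every measurable $M$ with $m(M)\ge(1+\eta)\,m(K)$,*

$$\Pr\big(h_M(y)>h_K(y)\big)\ge\frac{c\,\eta}{\sqrt n\,\log^6(n/\varepsilon)} .$$

*Here $c>0$ is an absolute constant.*

The case $w=0$ concerns the volume of a convex body. Throughout the proof, $\ell=A\log(n/\varepsilon)$ for a large absolute constant $A$. The constants $c,C$ in the proof, and those hidden in $\lesssim$, do not depend on $A$.

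**The test.** Change coordinates affinely and rescale $m$, so that $\mu=m|_K$ is a probability measure with mean zero and identity covariance. Put $\sigma_1=e^{-2\ell}$ and $\sigma_0=n^{-1/2}$. Draw $\log\sigma$ uniformly from $[\log\sigma_1,\log\sigma_0]$, and let

$$z=X+\sigma\xi,\qquad X\sim\mu,\quad\xi\sim\mathcal N(0,I).$$

Given $\sigma$ and $z$, the law $P_z$ of $X$ is $\mathcal N(z-\sigma^2w,\sigma^2I)$ restricted to $K$. These are the measures of stochastic localization (Eldan, 2013). Write $E_z$ for expectation under $P_z$, and define

$$\bar x=E_zX,\qquad y=\frac{z-\bar x}{\sigma^2}-w,\qquad s=n-\frac{E_z|X-\bar x|^2}{\sigma^2}.$$

We regard $y$ as a linear functional, which carries it back to the original coordinates.

Let $\nu$ be the outer normal of $K$, and $S_z$ the surface measure on $\partial K$ weighted by the density of $P_z$. The divergence theorem gives $y=\int\nu\,dS_z$ and $s=\int\langle x-\bar x,\nu\rangle\,dS_z$. So $y$ pools the normals near $z$. Since $h_K$ is sublinear and $h_K(\nu(x))=\langle x,\nu(x)\rangle$,

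$$h_K(y)\le\langle\bar x,y\rangle+s. \tag{3}$$

A nonnegative log-concave variable has standard deviation at most its mean, so $K$ contains the unit ball $B$. Hence $(1-r)K+rB\subset K$ for $r\le1$. Also $m((1-r)K)=(1-r)^nEe^{r\langle w,X\rangle}\ge1-rn$ by Jensen's inequality. It follows that

$$\mu\big(\operatorname{dist}(x,\partial K)\le r\big)\le rn. \tag{4}$$

We prove the following estimates in Appendix A.

**Lemma 3.** *Fix $\sigma\le\sigma_0$.*

1. *If $F$ is 1-Lipschitz, its variance under $P_z$ is at most $\sigma^2$. Every probability measure $P'\le P_z/\delta$ satisfies $|E'F-E_zF|\le\sigma\sqrt{2\log(1/\delta)}$.*
2. *If $\varphi:\mathbb R^n\to\mathbb R^n$ is 1-Lipschitz, then $E_z[\operatorname{div}\varphi-\langle\varphi,X-\bar x\rangle/\sigma^2]\le2s$.*
3. *With probability at least $1-Ce^{-\ell}$, we have $\sigma|y|\le C\sqrt{n\ell}$ and $s\le C\sqrt n\,\ell^{5/2}$. We then call $z$ typical.*

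**Paths that leave $K$.** Let $K'$ be the intersection of the half-spaces $\{x:\langle x,v\rangle\le h_K(v)\}$ over all $v$ with $h_M(v)\le h_K(v)$. It contains both $K$ and $M$. The sets $K+rB\subset(1+r)K$ have finite mass, so after intersecting with one of them if necessary, we may assume $m(K')=1+\eta$. By construction,

$$h_{K'}(v)>h_K(v)\quad\Longrightarrow\quad h_M(v)>h_K(v). \tag{5}$$

Let $\mu'=m|_{K'}/(1+\eta)$. Let $T=\nabla\psi$, with $\psi$ convex, be the optimal transport map from $\mu$ to $\mu'$ (Brenier, 1991). Put $D=T(X)-X$ and $X_\theta=X+\theta D\in K'$ for $\theta\in[0,1]$.

The Jacobian equation for $T$, concavity of $\log\det$ and log-linearity of $m$ give the usual interpolation bound (McCann, 1997):

$$\operatorname{law}(X_\theta)\le(1+\eta)^{-\theta}\,m. \tag{6}$$

In particular $\Pr(X_{1/2}\notin K)\ge1-(1+\eta)^{-1/2}\ge\eta/4$.

These paths are short. Since $\mu\le2\mu'$, each one-dimensional marginal of $\mu'$ gives $[-2,2]$ mass at least $3/8$. A log-concave density on the line is at most the inverse of its standard deviation, so $\operatorname{Cov}\mu'\preceq CI$. A log-concave measure has Poincaré constant $C_P\lesssim\|\operatorname{Cov}\|_{\rm op}\log n$ (Klartag, 2023). Moreover, $W_2^2(f\mu',\mu')\le2C_P(\mu')\operatorname{Var}_{\mu'}f$ for every density $f$ (Liu, 2020). The density $d\mu/d\mu'$ has variance $\eta$, so $E|D|^2\lesssim\eta\log n$.

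Call a path *good* if

$$|D|\le\sqrt\ell,\qquad\operatorname{dist}(X,\partial K)>e^{-\ell}\sqrt\ell,\qquad X_{1/2}\notin K.$$

For large $A$, Markov's inequality and (4) give $\Pr(\text{good})\ge\eta/8$.

Set $\delta=1/(2\lceil e^{7\ell}\rceil)$. The *index* of a good path is the first $k$ with $X_{k\delta}\notin K$. It satisfies $e^{6\ell}\le k\le1/(2\delta)$. The *exit point* is $Y=X_{(k-1)\delta}\in K$.

Let $f_k$ be the density of $Y$ relative to $\mu$, on the event that the path is good with index $k$. By (6), $f_k\le1$. Finally, define

$$G=\sum_kf_k\le1/\delta,\qquad g_\sigma(z)=E_zG,\qquad L=\sqrt n\,\ell^4.$$

The function $g_\sigma(z)$ measures how much mass leaves $K$ near $z$. We first show that the test succeeds when it exceeds $L$.

**Lemma 4.** *If $\sigma\in[\sigma_1,\sigma_0]$, $z$ is typical and $g_\sigma(z)\ge L$, then some $b\in K'$ satisfies $|b-\bar x|\lesssim\sqrt\ell$ and $\langle b,y\rangle\ge h_K(y)+1$.*

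**Proof.** The sum of $1/k$ over all possible indices is $O(\ell)$. So some $k$ has

$$E_zf_k\ge\frac{cL}{\ell k}\ge\delta. \tag{7}$$

Put $\theta=k\delta\le1/2$. We extend the displacement of the paths at time $\theta$ to a vector field on $\mathbb R^n$.

Take $\psi$ lower semicontinuous and infinite outside $K$. For each $x$, let $a(x)\in K$ minimize $\theta\psi(a)+\frac{1-\theta}2|a|^2-\langle x,a\rangle$. Then $x=(1-\theta)a+\theta a^*$ with $a^*\in\partial\psi(a)$. Define

$$\varphi(x)=x-a(x)=\theta(a^*-a).$$

For increments between any two points, monotonicity gives $\langle\Delta a,\Delta a^*\rangle\ge0$. Hence

$$|\Delta\varphi|^2\le\theta^2|\Delta a|^2+\theta^2|\Delta a^*|^2\le|\Delta x|^2,$$

so $\varphi$ is 1-Lipschitz. Also $\varphi(X_\theta)=\theta D$.

The map $\Psi(x)=x-\varphi(x)/k$ is bi-Lipschitz, sends $K$ into $K$, and sends $X_\theta$ to $X_{\theta-\delta}$. A good path of index $k$ has $X_\theta\notin K$. Its exit point therefore satisfies

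$$Y\notin\Psi(K),\qquad|\varphi(Y)|\le\sqrt\ell,\qquad|Y+\varphi(Y)-X_{2\theta-\delta}|\le\delta\sqrt\ell. \tag{8}$$

Let $P'$ be $P_z$ reweighted by $f_k$. By (7), $P'\le P_z/\delta$. Applying Lemma 3(1) to $|\varphi|$ and using (8) gives $E_z|\varphi|^2\lesssim\ell$.

Write $z'=z-\sigma^2w$. A change of variables yields

$$P_z(\Psi(K))=E_z\left[\det\Big(I-\frac{\nabla\varphi}k\Big)\exp\Big(\frac{\langle\varphi,X-z'\rangle}{k\sigma^2}-\frac{|\varphi|^2}{2k^2\sigma^2}\Big)\right].$$

We have $-\log\det(I-\nabla\varphi/k)\le\operatorname{div}\varphi/k+n/k^2$. By (8), Jensen's inequality and Lemma 3(2),

$$E_zf_k\le1-P_z(\Psi(K))\le-\log P_z(\Psi(K))\le\frac{\langle E_z\varphi,y\rangle+2s}k+\frac{n+C\ell/\sigma^2}{k^2}.$$

The last term is at most $1/k$, because $k\ge e^{6\ell}$ and $\sigma\ge e^{-2\ell}$. Comparing with (7),

$$\langle E_z\varphi,y\rangle\ge cL/\ell-2s-1.$$

By (8) and convexity of $K'$, the point $E'[X+\varphi(X)]$ lies within $\delta\sqrt\ell$ of some $b\in K'$. Lemma 3(1) gives $|b-\bar x-E_z\varphi|\lesssim\sigma\sqrt\ell$, and in particular $|b-\bar x|\lesssim\sqrt\ell$. Using (3) and typicality,

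$$\langle b,y\rangle-h_K(y)\ge\frac{cL}\ell-3s-1-C\sigma|y|\sqrt\ell\ge\sqrt n\,\big(c\ell^3-C\ell^{5/2}\big)\ge1.\qquad∎$$

It remains to show that $g_\sigma$ exceeds $L$ often enough. At fine scales its mass sits on a tiny set, and at coarse scales it is spread out. We show that it cannot pass through the level $L$ quickly.

**Lemma 5.** $\displaystyle\int_{\sigma_1}^{\sigma_0}\Pr\big(g_\sigma(z)\ge L\big)\,\frac{d\sigma}\sigma\gtrsim\frac\eta{L\ell}$.

**Proof.** Choose a smooth concave $\Phi$ that equals the identity on $[0,L]$, is constant on $[2L,\infty)$, and has $|\Phi''|\le2/L$. Then $\min(g,L)\le\Phi(g)\le\min(g,2L)$.

Let $q_\sigma$ be the density of $z$, and put $H(\sigma)=\int q_\sigma\Phi(g_\sigma)$. Note that $q_\sigma g_\sigma$ is the density of $Y+\sigma\xi$ on the good event. Both $q_\sigma$ and $q_\sigma g_\sigma$ solve the heat equation in $\sigma^2$, so integration by parts gives

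$$\sigma H'(\sigma)=-\sigma^2\int q_\sigma\,\Phi''(g_\sigma)\,|\nabla g_\sigma|^2.$$

Here $\nabla g_\sigma=E_z[G\,(X-\bar x)]/\sigma^2$. When $g_\sigma\ge1$, Lemma 3(1) applied to $P_z$ reweighted by $G$ gives $\sigma|\nabla g_\sigma|\lesssim g_\sigma\sqrt\ell$. Thus

$$\sigma H'(\sigma)\lesssim L\ell\,\Pr\big(g_\sigma(z)\ge L\big). \tag{9}$$

For the fine endpoint, let $N$ be the $e^{-\ell}$-neighbourhood of $\partial K$. Exit points lie within $\delta\sqrt\ell$ of $\partial K$. By (4) and Markov's inequality for $|\xi|$,

$$H(\sigma_1)\le2L\Pr(X+\sigma_1\xi\in N)+\Pr(\text{good},\,Y+\sigma_1\xi\notin N)\le CLne^{-\ell}\le\eta/32.$$

For the coarse endpoint, move back from $Y$ along its path by a time uniform on $[0,\beta]$, where $\beta=\sigma_0/\sqrt\ell$, stopping if time zero is reached. The resulting point $Y'$ lies in $K$ and within $\sigma_0$ of $Y$. By (6), its law on the good event is at most $(1+1/\beta)\mu\le L\mu$.

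Two Gaussian densities with covariance $\sigma_0^2I$ and means within $\sigma_0$ overlap in mass at least $1/2$. Averaging over good paths gives

$$H(\sigma_0)\ge\int\min\big(q_{\sigma_0}g_{\sigma_0},\,Lq_{\sigma_0}\big)\ge\tfrac12\Pr(\text{good})\ge\eta/16.$$

Integrating (9) finishes the proof. ∎

**Proof of Theorem 2.** The range of $\log\sigma$ has length at most $2\ell$. By Lemma 5, $g_\sigma(z)\ge L$ with probability at least $c\eta/(\sqrt n\,\ell^6)$. For large $A$, the probability $Ce^{-\ell}$ that $z$ is atypical is less than half of this. Lemma 4 and (5) give the result. ∎

## 5. A safe sampler with √d evaluations

A supporting plane of $\operatorname{epi}V$ is a tangent plane of $V$. If $U$ has the same value and gradient at the point of contact, convexity puts all of $\operatorname{epi}U$ on the correct side. Two evaluations can check this, so Theorem 2 yields a sampler.

**Theorem 6.** *For every $\varepsilon\in(0,1/2)$ there is an $\varepsilon$-safe algorithm with cost $O(\sqrt d\log^7(d/\varepsilon))$, where the constant is absolute. If the oracle is unbiased for $U$, then with probability at least $1-\varepsilon$ all evaluation points are chosen before any evaluation is made.*

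*A variant with the same cost runs in time $\operatorname{poly}(d,\kappa,R,\zeta,1/\varepsilon)$. It has error at most $\varepsilon$ for every oracle that is unbiased for some $V\in\mathcal U$, however far $V$ is from $U$.*

**Proof.** We treat the variant in Appendix B. It suffices to obtain error $O(\varepsilon)$ for $\varepsilon\le1/100$.

Let $J=\lceil C\sqrt d\log^7(d/\varepsilon)\rceil$. By Lemma 7 in Appendix B, there is a polynomial $\Lambda$ such that Theorem 2 still holds for epigraphs of members of $\mathcal U$ when slopes larger than $\Lambda$ are discarded. We fix $R'\ge R+\Lambda$ and a small $\tau>0$ below.

1. **Fit.** By the Arzelà-Ascoli theorem, some finite subset of $\mathcal U$ approximates every gradient from $\mathcal U$ within $\tau$ on the ball of radius $R'$. Average many oracle calls at each point of a $(\tau/\kappa)$-net of this ball. Let $V$ be the member of the subset whose gradient best fits these averages in the maximum norm.
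2. **Choose points.** Draw $J$ independent slopes $u$ from Theorem 2 for $\operatorname{epi}V$, discarding those with $|u|>\Lambda$. For each, solve $\nabla V(p)=u$ and draw a fresh $\xi\sim\mathcal N(0,I)$. Also draw $X\sim\pi_V$.
3. **Evaluate.** Query $U$ at $0$, at $X$, and at every $p$ and $p+\tau\xi$. Add a constant to $V$ so that $V(0)=U(0)$.
4. **Check.** Raise an alarm if, for some $p$,
$$|U(p)-V(p)|>\varepsilon\quad\text{or}\quad\Big|\frac{U(p+\tau\xi)-U(p)}\tau-\langle u,\xi\rangle\Big|>\varepsilon.$$
5. **Accept or repair.** If there is no alarm, output $X$ with probability $\min(1,e^{V(X)-U(X)})$. In all other cases run the repair step below.

We prove safety conditionally on $V$, for every $V\in\mathcal U$.

*The checks bound $Z_U$.* Suppose that $U^*(u)>V^*(u)+3\varepsilon$ and $|U(p)-V(p)|\le2\varepsilon$. Strong convexity gives

$$U^*(u)\le\langle u,p\rangle-U(p)+\tfrac12|\nabla U(p)-u|^2\le V^*(u)+2\varepsilon+\tfrac12|\nabla U(p)-u|^2.$$

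Hence $|\nabla U(p)-u|>\sqrt{2\varepsilon}$. The difference quotient is within $\kappa\tau|\xi|^2/2$ of $\langle\nabla U(p),\xi\rangle$. For $\tau\le\varepsilon/(10\kappa d)$, the second test therefore raises an alarm with probability at least $1/2$.

Let $P_0$ be the probability of no alarm, and $r=Z_U/Z_V$. Apply Theorem 2 and (2) with $M=\operatorname{epi}(U+3\varepsilon)$. By the choice of $J$, we have $P_0\le\varepsilon^\eta$ whenever $e^{-3\varepsilon}r\ge1+\eta$ and $\eta\in[\varepsilon,1]$. Since $(1+\eta)\varepsilon^\eta\le1$, it follows that

$$\text{either}\quad P_0\le\varepsilon,\qquad\text{or}\quad r\le3\ \text{ and }\ P_0r\le1+5\varepsilon. \tag{10}$$

*Repair.* By (1), accepted draws have density $f=P_0r\min(1,e^{U-V})$ relative to $\pi_U$. The repair step samples the residual $(1-f)\pi_U$, as in speculative decoding (Leviathan et al., 2023).

We can sample $\pi_U$ and estimate $Z_U$ with polynomially many exact evaluations (Lovász and Vempala, 2006). We estimate $P_0$ by repeating steps 2–4. This gives $P_0\min(3,r)$ within $\varepsilon$, except with probability $\varepsilon$. Clip the estimate to a number $\lambda\in[0,1]$, and put

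$$v=1-\lambda\min(1,e^{U-V}).$$

By (10), $\|v-(1-f)\|_{L^1(\pi_U)}\le6\varepsilon$.

Draw $\lceil1/\varepsilon\rceil$ independent points from $\pi_U$ and keep each with probability $v$. Output the first point kept, or $0$ if there is none, and call the resulting law $\rho$. With $\bar v=E_{\pi_U}v$ and $\bar f=E_{\pi_U}f$,

$$\|(1-\bar f)\rho-v\pi_U\|_1\le6\varepsilon+2\bar v(1-\bar v)^{\lceil1/\varepsilon\rceil}\le8\varepsilon.$$

The overall output law is $f\pi_U+(1-\bar f)\rho$, which is thus within $7\varepsilon$ of $\pi_U$ in total variation. Failed estimates and approximate sampling add at most $2\varepsilon$.

*Cost.* The repair step uses at most some number $Q$ of exact evaluations, independent of $R'$ and $\tau$. Suppose the oracle is unbiased for $U$. With enough calls in step 1, all averages are $\tau$-accurate with probability $1-\tau$. On the ball of radius $R'$ we then have $|\nabla V-\nabla U|\le5\tau$ and $|V-U|\le5\tau R'$.

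This ball contains every $p$, and it contains $X$ except with probability $2(R^2+d)/R'^2$. Taking $R'$ large and then $\tau$ small makes the probability of a repair at most $\varepsilon/Q$, uniformly in $U$. The cost is at most $2J+3$. ∎

**Scope.** The first algorithm makes exponentially many cheap calls, which it uses only to force $V$ to be convex. The polynomial variant assumes convexity instead. This covers, for example, minibatches of a smooth convex loss drawn from stale, corrupted or wrongly weighted data. We do not know whether polynomial time and $\tilde O(\sqrt d)$ evaluations can be achieved together against arbitrary oracles.

## 6. Conclusion

A deferred MH test guarantees the right limit, but it can overlook missing mass for arbitrarily long. For log-concave targets with $\kappa\ge d$, a guarantee in finite time costs $\tilde\Theta(\sqrt d)$ exact evaluations. When the gradients are unbiased, these can all be computed in one sweep over the data. The same evaluations bound the marginal likelihood from above.

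Our logarithmic factors are large, and we have not tried to make the sampler practical. The result does suggest where exact evaluations are best spent: on tangent planes that pool many directions of possible error.

## Appendix A. Proof of Lemma 3

**Part 1.** The contraction theorem of Caffarelli (2000) shows that $P_z$ is the law of $\sigma\nabla\chi(\gamma)$, where $\gamma$ is standard Gaussian and $0\preceq\nabla^2\chi\preceq I$. Gaussian concentration then gives

$$\log E_ze^{t(F-E_zF)}\le t^2\sigma^2/2.$$

This implies the variance bound. The bound on $E'F$ follows from the variational formula for relative entropy, since $\mathrm{KL}(P'\|P_z)\le\log(1/\delta)$.

**Part 2.** This is a variant of the Stein kernel bounds of Fathi (2019). By mollification we may take $\varphi$ smooth. Let $\gamma'$ be a standard Gaussian whose correlation with $\gamma$ is drawn uniformly from $[0,1]$. Put $H=\nabla^2\chi(\gamma)$ and $H'=\nabla^2\chi(\gamma')$. The Gaussian covariance identity gives

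$$E_z\big[\operatorname{div}\varphi-\langle\varphi,X-\bar x\rangle/\sigma^2\big]=E\operatorname{tr}\big(\nabla\varphi\,(I-HH')\big).$$

Since $I-HH'=(I-H)+H(I-H')$, the right side is at most $2E\operatorname{tr}(I-H)$. Taking $\varphi(x)=x$ in the identity shows that $s=E\operatorname{tr}(I-HH')\ge E\operatorname{tr}(I-H)$.

**Part 3.** The divergence theorem for $m$ gives

$$\int_{\partial K}\langle x,\nu\rangle\,m\,dS=n,\qquad\int_{\partial K}\nu\,m\,dS=-w.$$

As $\langle x,\nu\rangle\ge1$ on $\partial K$, we get $|w|\le n$. Hence $\sigma y=E_z\xi-\sigma w$ has $L^\ell$ norm $O(\sqrt{n\ell})$.

Let $\|\cdot\|_K$ be the gauge of $K$. It is 1-Lipschitz because $B\subset K$. Bizeul and Klartag (2025, Theorem 1.5), together with Klartag (2023), show that $E\|\xi\|\le C\log n\cdot E\|X\|$ for every gauge and every isotropic log-concave $X$. Thus $E\|\xi\|_K\lesssim\log n$. By Gaussian concentration, for a suitable $\alpha=C\ell$, the $L^\ell$ norm of $\|\xi\|_K$ is at most $\alpha$ and $E(\|\xi\|_K-\alpha)_+\le e^{-\ell}$.

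On $\partial K$ we have $\langle x-\bar x,\nu\rangle\le\|x-\bar x\|_K\langle x,\nu\rangle$ and $\|x-\bar x\|_K\le\|x-z\|_K+\sigma E_z\|\xi\|_K$. Integrating against $S_z$ gives

$$s\le\big(\alpha+E_z\|\xi\|_K\big)\,I_1+I_2,$$

where

$$I_1=\sigma\int\langle x,\nu\rangle\,dS_z=E_z\big[\sigma n+\langle X,\xi\rangle-\sigma\langle w,X\rangle\big],$$

$$I_2=\int\big(\|x-z\|_K-\sigma\alpha\big)_+\langle x,\nu\rangle\,dS_z.$$

By Borell's lemma, the $L^\ell$ norm of a seminorm of $X$ is at most $C\ell$ times its $L^2$ norm. So $I_1$ has $L^\ell$ norm $O(\sqrt n\,\ell^{3/2})$. Averaging over $z$ gives

$$EI_2=\sigma n\,E(\|\xi\|_K-\alpha)_+\le\sqrt n\,e^{-\ell}.$$

A random variable exceeds $e$ times its $L^\ell$ norm with probability at most $e^{-\ell}$. Apply this to $\sigma|y|$, $E_z\|\xi\|_K$ and $I_1$, and apply Markov's inequality to $I_2$. ∎

## Appendix B. Bounded slopes and running time

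Here "poly" denotes a quantity bounded by a polynomial in $d,\kappa,R,1/\varepsilon$. Norms are taken in the original coordinates.

**Lemma 7.** *There is $\Lambda=\mathrm{poly}$ with the following property. For $K=\operatorname{epi}V$ with $V\in\mathcal U$, the probability bound of Theorem 2 holds, with a smaller constant, for the event that every $\hat y$ within $1/\Lambda$ of $y$ has $\hat y_t>0$, has slope of norm at most $\Lambda$, and satisfies $h_M(\hat y)>h_K(\hat y)$.*

**Proof.** Translate vertically so that $V(0)=0$. The measure $\mu$ is the law of $(X,V(X)+\mathcal E)$, where $X\sim\pi_V$ and $\mathcal E$ is an independent standard exponential. Its second moment is at most poly.

In a unit direction $(v,v')$, its standard deviation is at least $|v'|$. Since $\operatorname{Cov}X\succeq I/\kappa$, it is also at least $|v|/\sqrt\kappa-|v'|\,\mathrm{poly}$. So the change of coordinates in Sec. 4 and its inverse are polynomially bounded.

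By Markov's inequality, we may discard the event $|\bar x|>\mathrm{poly}$. On the remaining event from the proof of Theorem 2, Lemma 4 gives $b\in K'$ with $|b|\le\mathrm{poly}$ and

$$\langle b,y\rangle\ge h_K(y)+1\ge\langle\bar x,y\rangle+1.$$

Hence $|y|\ge1/\mathrm{poly}$. By smoothness of $V$ and (2),

$$\frac{|u|^2}{2\kappa}-R|u|\le V^*(u)=\frac{h_K(y)}{y_t}\le|b|\,(1+|u|).$$

Thus $|u|\le\mathrm{poly}$ and $y_t\ge1/\mathrm{poly}$. As $|\nabla V^*(u)|\le R+|u|$, the function $h_K$ is poly-Lipschitz within distance $1/\mathrm{poly}$ of $y$. For a large enough $\Lambda$ we get $\langle b,\hat y\rangle>h_K(\hat y)$, and (5) applies. ∎

**The polynomial variant.** Suppose the oracle is unbiased for $V\in\mathcal U$. We skip step 1 and use this $V$. Averaging calls at $x$, or along the segment $[0,x]$, gives $\nabla V(x)$ and $V(x)-V(0)$ within $\tau$, with failure probability $\tau$. The number of calls is polynomial in the parameters, $|x|$ and $1/\tau$. This provides a weak membership oracle for $K$.

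Given such an oracle, an exponential or Gaussian density restricted to a convex body can be sampled and integrated to accuracy $\tau$ (Applegate and Kannan, 1991; Lovász and Simonovits, 1993). The time is polynomial in the dimension, $1/\tau$, the parameters of the density, the outer radius and the inverse inner radius. We may truncate $K$ at a polynomial radius, since all our measures have polynomial second moments.

With $\Sigma=\operatorname{Cov}\mu$, the test reads

$$z=X+\sigma\Sigma^{1/2}\xi,\qquad y=\sigma^{-2}\Sigma^{-1}(z-\bar x)-w,$$

where $X\sim\mu$ and $1/\sigma\le\mathrm{poly}$. For each check we estimate $\Sigma$ from fresh samples, draw $z$, and estimate $\bar x$ from samples of $P_z$. An error $\tau$ in $\Sigma$ moves the joint law of $(X,z)$ by $\tau\,\mathrm{poly}$ in total variation, and hence moves $\bar x$ by $\sqrt\tau\,\mathrm{poly}$ in mean. For inverse-polynomial $\tau$, the computed $\hat y$ can therefore be coupled within $1/\Lambda$ of $y$, except with probability far below the bound of Lemma 7.

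We find $p$ by gradient descent on $V(p)-\langle u,p\rangle$. The proof of (10) holds for any $p$ and allows an error $\varepsilon$ in $V(p)$, so (10) is unchanged. Approximating $\pi_V$, $Z_V$ and the values of $V$ in step 5 and in the repair adds $O(\varepsilon)$ to the error.

If $V=U$, an alarm or a rejection can come only from these approximations or from the finite difference. An inverse-polynomial $\tau$ makes their total probability at most $\varepsilon/Q$, so the cost is again at most $2J+3$. ∎
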